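# Short Proofs of Concentration and Robustness for Scoring Rule Posteriors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pacchiardi, Khoo and Dutta establish consistency of the Scoring Rule (SR) posterior through two theorems: an almost sure Bernstein–von Mises theorem and a finite-sample generalization bound for the kernel and energy scores. We give short, self-contained proofs of both. The first uses Taylor's formula, the ordinary strong law of large numbers and dominated convergence, in place of a general limit theorem for posteriors. The second uses the Cauchy–Schwarz inequality and convexity, in place of a variational principle and McDiarmid's inequality. It also supplies a uniformity step missing from the original argument and corrects the stated range of the bound. The outlier-robustness theorem of the same paper then follows in a few lines. All our constants are at least as good as the original ones.

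## 1 Introduction

Many statistical models $P_\theta$ can be simulated although their likelihood cannot be evaluated. Generalized Bayesian inference (Bissiri et al., 2016) accommodates them by replacing the negative log-likelihood with another loss. Pacchiardi, Khoo and Dutta (2024), henceforth PKD, take this loss to be a scoring rule $S$. Given a prior density $\pi$, a learning rate $w>0$ and observations $Y_1,\dots,Y_n$, the *SR posterior* is
$$
\pi_n(\theta)\propto\pi(\theta)\exp\Big\{-w\sum_{i=1}^nS(P_\theta,Y_i)\Big\}.\tag{1}
$$

The main theoretical claim of PKD is that $\pi_n$ concentrates where the expected score is smallest. They prove an asymptotic form of this claim (their Theorem 2) and a finite-sample form (their Theorem 3). We reprove both, along with their robustness result (their Theorem 4). Theorem numbers and all our comments refer to the version of their paper dated 28 April 2023.

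For the asymptotic form, PKD check the hypotheses of Theorem 5 of Miller (2021), which contains the analytic work. That theorem rests on uniform convergence of the empirical loss and of its first two derivatives. We observe that Taylor's formula, applied to the score of a *single observation*, already makes the gradient and Hessian of that score integrable. After this, the strong law is needed only at fixed parameter values.

For the finite-sample form, we treat the kernel and energy scores as one quadratic form. Cauchy–Schwarz then controls the sampling error at all $\theta$ through a single random variable. Jensen's inequality handles the posterior average, and a chord bound for a convex function gives the tail of that variable. PKD state their bound for every deviation $\epsilon>0$, but it is false for small $\epsilon$ (Remark 2). We prove it on a range containing every $\epsilon$ that their argument addresses.

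Section 2 collects the facts we need about scoring rules. Section 3 states the two concentration theorems and Section 4 the robustness theorem. Section 5 compares our arguments with earlier ones, and Section 6 concludes. Complete proofs are in Appendix A.

### 1.1 Notation

The data space $\mathcal X\subseteq\mathbb R^d$ and parameter space $\Theta\subseteq\mathbb R^p$ are Borel sets, and $\pi$ is a probability density on $\Theta$. The variables $Y,Y_1,Y_2,\dots$ are independent with law $P_0$, which need not belong to the model, and $\hat P_n=\frac1n\sum_{i\le n}\delta_{Y_i}$. "Integrable" refers to $P_0$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. Derivatives are taken in $\theta$. Finally,
$$
\ell(\theta,y)=S(P_\theta,y),\qquad f_n(\theta)=\frac1n\sum_{i=1}^n\ell(\theta,Y_i),\qquad f(\theta)=\mathbb E\,\ell(\theta,Y),
$$
where $\ell$ is assumed jointly measurable. Thus $\pi_n\propto\pi e^{-wnf_n}$.

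## 2 Scoring rules

### 2.1 Background definitions

For distributions $P,Q$, write $S(P,Q)=\int S(P,y)\,Q(dy)$ and $D(P,Q)=S(P,Q)-S(Q,Q)$. The rule $S$ is *proper* if the divergence $D$ is nonnegative. Our finite-sample results concern
$$
S(P,y)=\mathbb E\,k(X,X')-2\,\mathbb E\,k(X,y),\qquad X,X'\sim P\text{ independent},
$$
in either of two settings. Each comes with a constant $R>0$.

- **Kernel score.** The kernel $k$ is measurable, symmetric and positive definite, with $\sup_xk(x,x)\le\kappa$. We set $R^2=4\kappa$.
- **Energy score.** Here $k(x,y)=-|x-y|^\beta$ with $\beta\in(0,2)$, and $\mathcal X$ has diameter at most $B$. We set $R^2=2B^\beta$.

In both settings $k$ is bounded. We use the standard fact that both scores are proper, that is, $D(P,Q)\ge0$ for all distributions $P,Q$ on $\mathcal X$ (Gneiting and Raftery, 2007; Gretton et al., 2012, Lemma 6).

### 2.2 The associated quadratic form

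For finite signed measures, put $\langle\mu,\nu\rangle=\iint k\,d\mu\,d\nu$. Then
$$
S(P,Q)=\langle P,P\rangle-2\langle P,Q\rangle,\qquad D(P,Q)=\langle P-Q,P-Q\rangle .
$$
Every signed measure of total mass zero is a multiple of some $P-Q$. By propriety, the form is positive semidefinite on such measures. It therefore satisfies the Cauchy–Schwarz inequality there, with seminorm $\|\mu\|_k=\langle\mu,\mu\rangle^{1/2}$.

We have $|k|\le\kappa$ in the first setting and $-B^\beta\le k\le0$ in the second, so
$$
0\le D(P,Q)=\|P-Q\|_k^2\le R^2.\tag{2}
$$
Consequently, for any four distributions,
$$
\big|[S(P,Q)-S(P',Q)]-[S(P,Q')-S(P',Q')]\big|=2\,|\langle P-P',Q-Q'\rangle|\le2R\,\|Q-Q'\|_k.\tag{3}
$$

## 3 Concentration of the posterior

### 3.1 Asymptotic normality

In this subsection $S$ is an arbitrary scoring rule. We take $w=1$, since $w$ can be made part of $S$. The assumptions are those of PKD.

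- **A1** The function $\ell(\theta,\cdot)$ is integrable for every $\theta$. The function $f$ has a unique minimizer $\theta^\star$, and $H_\star=\nabla^2f(\theta^\star)$ is positive definite.
- **A2** There is an open set $E$, with $\theta^\star\in E\subseteq\Theta$, on which $\ell(\cdot,y)$ is $C^3$ for every $y$. Moreover, $\|\nabla^3\ell(\theta,y)\|\le M(y)$ on $E$ for some integrable $M$.
- **A3** There is a compact $K\subseteq E$, with $\theta^\star$ in its interior, such that $\liminf_n\inf_{\Theta\setminus K}f_n>f(\theta^\star)$ almost surely.
- **A4** The prior density is continuous and positive at $\theta^\star$.

PKD bound each third partial derivative by an integrable function, and the sum of those functions serves as $M$.

**Theorem 1.** *Assume A1–A4. Almost surely, $\pi_n$ is well defined for all large $n$. There are estimators $\hat\theta_n$ converging almost surely to $\theta^\star$ such that the density $\pi_n^*$ of $\sqrt n(\theta-\hat\theta_n)$ under $\theta\sim\pi_n$ satisfies*
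$$
\int_{\mathbb R^p}\big|\pi_n^*(s)-\mathcal N(s\mid0,H_\star^{-1})\big|\,ds\longrightarrow0\qquad\text{almost surely}.
$$

The proof is in Appendix A.1.

**Remark 1 (Alternatives to A3).** The appendix of PKD also gives two variants without A3, one for convex scores and one for bounded convex $\Theta$. Our proof covers both (Appendix A.1.3). In the second variant the minimizer must be unique on the closure of $\Theta$, and we show that uniqueness on $\Theta$ alone is not enough.

### 3.2 Finite-sample generalization bound

Now let $S$ be one of the two scores of Section 2.1, and fix $n\ge1$ and $w>0$. Let $\theta^\star$ be any minimizer of $D(P_\theta,P_0)$. We need the prior mass condition of PKD only at this value of $n$.

- **A5** For some $\alpha_1,\alpha_2>0$, the set $B_n=\{\theta:D(P_\theta,P_0)-D(P_{\theta^\star},P_0)\le\alpha_1/\sqrt n\}$ has prior mass at least $e^{-\alpha_2\sqrt n}$.

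**Theorem 2.** *Assume A5. For every $\epsilon\ge(\alpha_1+\alpha_2/w)/\sqrt n$,*
$$
\mathbb P\left(\Big|\int_\Theta D(P_\theta,P_0)\,\pi_n(\theta)\,d\theta-D(P_{\theta^\star},P_0)\Big|\ge\epsilon\right)\le2\exp\left\{-\frac12\Big(\frac{\sqrt n\,\epsilon-\alpha_1-\alpha_2/w}{2R^2}\Big)^2\right\}.
$$

The proof is in Appendix A.2. For the kernel score, $2R^2=8\kappa$, which is the constant of PKD. For the energy score, $2R^2=4B^\beta$, where PKD have $8B^\beta$, so our exponent is four times as large.

**Remark 2 (The range of $\epsilon$).** The restriction on $\epsilon$ cannot be dropped. Take $\mathcal X=\{0,1\}$, $P_\theta=\mathrm{Bernoulli}(\theta)$, a uniform prior on $[0,1]$, and data from $\mathrm{Bernoulli}(1/2)$. Both the energy score and the kernel $k(x,y)=\mathbf 1\{x=y\}$ give divergence $2(\theta-1/2)^2$.

For every $\alpha_1\ge1$, the set $B_n$ has prior mass at least $n^{-1/4}\ge e^{-\sqrt n}$, so A5 holds for all $n$ with $\alpha_2=1$. For $n=1$, the posterior mean of the divergence is positive for both possible observations. The left side of the bound therefore equals $1$ for some small $\epsilon>0$, whereas the right side tends to $0$ as $\alpha_1\to\infty$.

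## 4 Global bias-robustness

Fix the observations and contaminate them with a point $z\in\mathcal X$, by setting $Q_\epsilon=(1-\epsilon)\hat P_n+\epsilon\delta_z$. Let $\pi_{n,\epsilon}(\theta)\propto\pi(\theta)e^{-wnS(P_\theta,Q_\epsilon)}$. The *posterior influence function* (Ghosh and Basu, 2016) is
$$
\operatorname{PIF}(z,\theta)=\frac d{d\epsilon}\pi_{n,\epsilon}(\theta)\Big|_{\epsilon=0}.
$$

**Theorem 3.** *For either score of Section 2.1,*
$$
\sup_{\theta\in\Theta}\sup_{z\in\mathcal X}|\operatorname{PIF}(z,\theta)|\le2wnR^2e^{wnR^2}\sup_{\theta\in\Theta}\pi(\theta).
$$

The proof is in Appendix A.3. For the kernel score the factor multiplying $\sup\pi$ is $8wn\kappa e^{4wn\kappa}$, against $8wn\kappa e^{6wn\kappa}$ in PKD. For the energy score it is $4wnB^\beta e^{2wnB^\beta}$, which is half of theirs.

## 5 Related approaches

**Asymptotic normality.** The closest proof is that of Miller (2021), on which PKD and Matsubara et al. (2022) rely. Miller's Theorem 5 combines uniform convergence of $f_n$, $\nabla f_n$ and $\nabla^2f_n$ (his Theorem 7), a quadratic representation (his Theorem 6) and a Laplace approximation (his Theorem 4). PKD add a uniform law of large numbers to verify its hypotheses.

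Our last step is the classical Laplace argument, as in Walker (1969) and Miller's Theorem 4. The saving comes before it: Lemmas 1 and 2 below replace all the other ingredients. Lemma 2 uses the covering argument of Wald (1949). The shortcut is possible because $f_n$ is an i.i.d. average, whereas Miller treats arbitrary sequences of functions. Brunel (2026) removes smoothness assumptions on the loss, but requires log-concavity and obtains convergence in probability, so his result does not give Theorem 1.

**Generalization bounds.** The proof of PKD, modelled on Matsubara et al. (2022), passes through six lemmas. It combines the variational characterization of (1) with McDiarmid's inequality at a fixed $\theta$. The resulting inequality is then integrated against $\pi_n$, although the event on which it holds depends on $\theta$ and $\pi_n$ depends on the data. Inequality (3) avoids this difficulty, because it holds for all parameters at once.

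The idea of controlling all parameters through $\|\hat P_n-P_0\|_k$ appears in Briol et al. (2019), for minimum distance estimators, and in Chérief-Abdellatif and Alquier (2020), for the kernel score posterior. The latter use the Donsker–Varadhan formula and obtain a bound in expectation, with a factor $8$ in front of the minimal divergence. We need neither that formula nor a Hilbert space embedding. Bounding the normalizing constant by prior mass is standard (Ghosal et al., 2000).

Lemma 3 is a special case of an inequality of Pinelis (1994), from whom we take the use of $\cosh$. Known routes to such inequalities use differential inequalities (Pinelis, 1994; Luo, 2019) or reduction to the plane (Kallenberg and Sztencel, 1991; Juškevičius and Šileikis, 2026). We apply the chord argument of Hoeffding (1963) to the squared norm. We claim no priority for this lemma, and prove it so that no concentration result has to be imported.

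**Robustness.** Our proof of Theorem 3 follows the plan of Matsubara et al. (2022) and PKD, starting from the derivative formula of Ghosh and Basu (2016). Inequalities (2) and (3) replace the separate estimates that PKD make for the two scores.

## 6 Conclusion

The concentration and robustness theorems for the SR posterior rest on two elementary facts. An integrable score with an integrably bounded third derivative has integrable first and second derivatives. For the kernel and energy scores, score differences are Lipschitz in the data distribution, uniformly over the model. Like the corresponding results of PKD, ours concern the exact posterior (1). We have not considered the error of the samplers used to approximate it.

## Appendix A Proofs

### A.1 Proof of Theorem 1

#### A.1.1 Two lemmas

We first show that the lower derivatives of the score are integrable.

**Lemma 1.** *Assume A1 and A2. On any bounded, convex, open $V\subseteq E$, both $|\nabla\ell(\theta,y)|$ and $\|\nabla^2\ell(\theta,y)\|$ are bounded by an integrable function $G(y)$. In particular, $\mathbb E\,\nabla^2\ell(\theta^\star,Y)=H_\star$.*

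*Proof.* Fix $a\in V$, and put $g(y)=\nabla\ell(a,y)$ and $A(y)=\nabla^2\ell(a,y)$. For all small $h$, Taylor's formula gives
$$
\big|\ell(a+h,y)-\ell(a,y)-h^\top g(y)-\tfrac12h^\top A(y)h\big|\le M(y)|h|^3.
$$
Hence $h^\top g+\frac12h^\top Ah$ is integrable. Adding and subtracting the same expression at $-h$ shows that $h^\top Ah$ and $h^\top g$ are integrable. As this holds for all small $h$ and $A$ is symmetric, $A$ and $g$ are integrable.

With $r=\operatorname{diam}V$, the mean value inequality gives, on $V$,
$$
\|\nabla^2\ell\|\le\|A\|+rM,\qquad|\nabla\ell|\le|g|+r\|A\|+r^2M.
$$
Let $G$ be the sum of the two right sides. These bounds allow us to differentiate $f$ twice under the expectation, which gives the last claim. ∎

Call a set $C\subseteq\Theta$ *separated* if $\liminf_n\inf_Cf_n>f(\theta^\star)$ almost surely. Subsets and finite unions of separated sets are separated.

**Lemma 2.** *Assume A1 and A2. Every compact $C\subseteq E\setminus\{\theta^\star\}$ is separated.*

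*Proof.* Let $a\in C$, and take $G$ from Lemma 1 for a ball $V$ centred at $a$. Since $f(a)>f(\theta^\star)$, there is a ball $V_a\subseteq V$ centred at $a$ whose radius $\rho$ satisfies $\rho\,\mathbb EG(Y)<f(a)-f(\theta^\star)$. By the strong law, almost surely,
$$
\inf_{V_a}f_n\ge f_n(a)-\frac\rho n\sum_{i=1}^nG(Y_i)\longrightarrow f(a)-\rho\,\mathbb EG(Y)>f(\theta^\star).
$$
So each $V_a$ is separated, and finitely many of them cover $C$. ∎

#### A.1.2 The Gaussian limit

*Proof of Theorem 1.* For $\delta>0$, let $\Theta_\delta=\{\theta\in\Theta:|\theta-\theta^\star|\ge\delta\}$. This set lies in $(\Theta\setminus K)\cup(K\cap\Theta_\delta)$, so it is separated by A3 and Lemma 2. Since $f_n(\theta^\star)\to f(\theta^\star)$ almost surely, and rational $\delta$ suffice, we have almost surely
$$
\liminf_n\inf_{\theta\in\Theta_\delta}\big[f_n(\theta)-f_n(\theta^\star)\big]>0\quad\text{for every }\delta>0.\tag{4}
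$$
The strong law and Lemma 1 also give $\nabla^2f_n(\theta^\star)\to H_\star$ and $M_n:=\frac1n\sum_{i\le n}M(Y_i)\to\mathbb EM(Y)$ almost surely. Fix a sample path on which these limits and (4) hold.

*Centring.* Let $\lambda>0$ be the least eigenvalue of $H_\star$. Choose a closed ball $U\subseteq E$ centred at $\theta^\star$, with nonrandom radius $r$ so small that $r\,\mathbb EM(Y)<\lambda/2$ and $\pi\le2\pi(\theta^\star)$ on $U$. By A2,
$$
\|\nabla^2f_n(\theta)-H_\star\|\le\|\nabla^2f_n(\theta^\star)-H_\star\|+M_n|\theta-\theta^\star|,\qquad\theta\in U.\tag{5}
$$
Thus $\nabla^2f_n\succeq\frac\lambda2I$ on $U$ for large $n$.

Let $\hat\theta_n$ minimize $f_n$ over $U$, breaking ties lexicographically. Since $f_n(\hat\theta_n)\le f_n(\theta^\star)$, (4) forces $\hat\theta_n\to\theta^\star$. For large $n$, the point $\hat\theta_n$ is therefore interior to $U$, and $\nabla f_n(\hat\theta_n)=0$.

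Write $\theta=\hat\theta_n+s/\sqrt n$, and define
$$
q_n(s)=\pi(\theta)\,e^{-n[f_n(\theta)-f_n(\hat\theta_n)]},\qquad q(s)=\pi(\theta^\star)\,e^{-s^\top H_\star s/2},
$$
with $q_n(s)=0$ if $\theta\notin\Theta$. It suffices to prove that $q_n\to q$ in $L^1(\mathbb R^p)$. Indeed, this gives $\int q_n\to\int q\in(0,\infty)$. The posterior then exists for large $n$, and $\pi_n^*=q_n/\int q_n$ converges in $L^1$ to $q/\int q=\mathcal N(\cdot\mid0,H_\star^{-1})$.

*Inside $U$.* For $\theta\in U$ and large $n$, Taylor's formula gives
$$
n[f_n(\theta)-f_n(\hat\theta_n)]=\tfrac12s^\top\nabla^2f_n(\tilde\theta)\,s
$$
for some $\tilde\theta$ between $\hat\theta_n$ and $\theta$. Hence $q_n(s)\mathbf 1\{\theta\in U\}\le2\pi(\theta^\star)e^{-\lambda|s|^2/4}$. For fixed $s$, both $\theta$ and $\tilde\theta$ tend to $\theta^\star$, so (5) and A4 give $q_n(s)\mathbf 1\{\theta\in U\}\to q(s)$. By dominated convergence, this limit also holds in $L^1$.

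*Outside $U$.* By (4) and $f_n(\hat\theta_n)\le f_n(\theta^\star)$, there is $c>0$ such that $f_n-f_n(\hat\theta_n)\ge c$ on $\Theta\setminus U$ for large $n$. Since $\pi$ integrates to one,
$$
\int q_n(s)\mathbf 1\{\theta\notin U\}\,ds\le n^{p/2}e^{-cn}\longrightarrow0.\qquad∎
$$

#### A.1.3 Alternative assumptions

We used A3 only to show that $\Theta_\delta$ is separated for all small $\delta$. Either of the following conditions can therefore replace it.

**Each $\ell(\cdot,y)$ is convex.** For small $\delta$, the sphere $|\theta-\theta^\star|=\delta$ is separated by Lemma 2. By convexity along rays from $\theta^\star$, a positive lower bound for $f_n-f_n(\theta^\star)$ on this sphere holds on all of $\Theta_\delta$.

**The set $\Theta=E$ is bounded and convex, and $\theta^\star$ is the only minimizer of $f$ on $\bar\Theta$.** Here Lemma 1 applies with $V=\Theta$. Thus $\ell(\cdot,y)$ is $G(y)$-Lipschitz, and both it and $f$ extend continuously to $\bar\Theta$. The proof of Lemma 2 then applies to the compact set $\{\theta\in\bar\Theta:|\theta-\theta^\star|\ge\delta\}$.

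Uniqueness on $\Theta$ alone does not suffice in the second case. Take the log score, $P_\theta=\mathcal N(\cos\theta,1)$, data from $\mathcal N(2,1)$, and a uniform prior on $\Theta=(-1,2\pi)$. The only minimizer in $\Theta$ is $0$, and $H_\star=1$. Yet the intervals $(-1,0)$, $(0,1)$ and $(2\pi-1,2\pi)$ always have equal posterior mass, so the posterior does not concentrate at $0$.

### A.2 Proof of Theorem 2

We begin with the tail of the only random quantity that we need to control.

**Lemma 3.** *For $u\ge0$, we have $\mathbb P(\|\hat P_n-P_0\|_k\ge u)\le2e^{-nu^2/(2R^2)}$.*

*Proof.* Let $\xi_i=\delta_{Y_i}-P_0$, so that $\|\xi_i\|_k\le R$ by (2). Fix a signed measure $v$ of total mass zero, and put $a=\|v\|_k$. Then
$$
\|v+\xi_i\|_k^2\le T:=a^2+R^2+2\langle v,\xi_i\rangle .
$$
By Cauchy–Schwarz, $T$ lies in $[(a-R)^2,(a+R)^2]$. By Fubini's theorem $\mathbb E\langle v,\xi_i\rangle=0$, so $\mathbb ET$ is the midpoint of this interval.

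For $\gamma\ge0$, the function $x\mapsto\cosh(\gamma\sqrt x)=\sum_{j\ge0}\gamma^{2j}x^j/(2j)!$ is nondecreasing and convex on $[0,\infty)$. Bounding it by its chord over the interval gives
$$
\mathbb E\cosh(\gamma\|v+\xi_i\|_k)\le\frac{\cosh(\gamma(a-R))+\cosh(\gamma(a+R))}2=\cosh(\gamma\|v\|_k)\cosh(\gamma R).
$$
Apply this conditionally on $Y_1,\dots,Y_{i-1}$, with $v=\xi_1+\dots+\xi_{i-1}$, for $i=n,\dots,1$. We obtain
$$
\mathbb E\cosh\big(\gamma n\|\hat P_n-P_0\|_k\big)\le\cosh(\gamma R)^n\le e^{n\gamma^2R^2/2}.
$$
Since $\cosh x\ge e^x/2$, Markov's inequality bounds the probability in the lemma by $2e^{-\gamma nu+n\gamma^2R^2/2}$. Take $\gamma=u/R^2$. ∎

*Proof of Theorem 2.* Put
$$
\Delta(\theta)=f(\theta)-f(\theta^\star),\qquad\eta=\|\hat P_n-P_0\|_k,\qquad b=\sup_{B_n}f_n.
$$
Note that $\Delta(\theta)=D(P_\theta,P_0)-D(P_{\theta^\star},P_0)\ge0$. For all $\theta\in\Theta$ and $\theta'\in B_n$, inequality (3) gives
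$$
\Delta(\theta)\le f(\theta)-f(\theta')+\frac{\alpha_1}{\sqrt n}\le f_n(\theta)-f_n(\theta')+2R\eta+\frac{\alpha_1}{\sqrt n}.
$$
Taking the infimum over $\theta'$,
$$
\Delta(\theta)\le f_n(\theta)-b+2R\eta+\frac{\alpha_1}{\sqrt n}.\tag{6}
$$

Write $\pi_n=\pi e^{-wn(f_n-b)}/Z$. Since $f_n\le b$ on $B_n$, A5 gives $Z\ge e^{-\alpha_2\sqrt n}$. By Jensen's inequality,
$$
wn\int(f_n-b)\,\pi_n\,d\theta\le\log\int e^{wn(f_n-b)}\pi_n\,d\theta=\log\frac1Z\le\alpha_2\sqrt n .
$$
Integrating (6) against $\pi_n$ therefore yields, for every sample,
$$
0\le\int\Delta\,\pi_n\,d\theta\le\frac{\alpha_1+\alpha_2/w}{\sqrt n}+2R\eta .
$$

Let $t=\sqrt n\,\epsilon-\alpha_1-\alpha_2/w\ge0$. The event in the theorem implies $\eta\ge t/(2R\sqrt n)$. By Lemma 3, it has probability at most $2e^{-t^2/(8R^4)}$, which is the stated bound. ∎

### A.3 Proof of Theorem 3

Put $h(\theta)=S(P_\theta,z)-f_n(\theta)$. This function is bounded, and $\pi_{n,\epsilon}\propto\pi_ne^{-wn\epsilon h}$. Differentiating the normalized density at $\epsilon=0$ gives
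$$
\operatorname{PIF}(z,\theta)=wn\,\pi_n(\theta)\int\big[h(\theta')-h(\theta)\big]\pi_n(\theta')\,d\theta'.
$$
By (3) and (2), $|h(\theta')-h(\theta)|\le2R\|\delta_z-\hat P_n\|_k\le2R^2$. By (2) again,
$$
f_n(\theta)-f_n(\theta')=D(P_\theta,\hat P_n)-D(P_{\theta'},\hat P_n)\ge-R^2,
$$
and so
$$
\pi_n(\theta)=\frac{\pi(\theta)}{\int e^{wn[f_n(\theta)-f_n(\theta')]}\pi(\theta')\,d\theta'}\le e^{wnR^2}\pi(\theta).
$$
Together these give $|\operatorname{PIF}(z,\theta)|\le2wnR^2e^{wnR^2}\pi(\theta)$ for all $z$ and $\theta$. ∎
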